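# The Price of Representation Learning in Low-Rank Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Without constraints, learning the features of a low-rank Markov decision process leaves the $\sqrt K$ regret rate intact. We show that this fails when a constraint must hold from the initial state of every episode, and we determine the cost. We find the minimax tradeoff between strong regret and hard violation, up to logarithmic factors, in the rank, number of actions, discount, model-class size and Slater margin. Two separations follow. Without a margin, the best simultaneous rate is $K^{2/3}$ with unknown features and $\sqrt K$ with known features. Given a strictly safe policy, known features allow $\sqrt K$ regret with no violation, while with unknown features a violation budget $B\ll\sqrt K$ forces regret of order $K/B$. Both separations persist when exploratory probes are free, and the matching algorithms charge every episode. They rest on a certificate that controls every transition after the first, simultaneously for all initial states. As a result, the extra cost depends on neither the rank nor the discount.

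## 1 Introduction

In a constrained Markov decision process (CMDP), an agent maximizes reward while keeping its expected utility above a threshold. With known transition features, $K$ episodes of learning cost $\widetilde O(\sqrt K)$ regret and hard violation, even if no policy is strictly feasible [3]. A strictly safe baseline removes the violation altogether [4].

Zhou et al. [1] recently studied low-rank CMDPs, whose features must be learned. They identify a coupling between representation error and constraint evaluation that arises in neither unconstrained low-rank MDPs nor linear CMDPs. For executed policies, they prove $\widetilde O(K^{7/8})$ regret and hard violation. Liu et al. [2] ask whether the known-feature rate can be recovered. Neither paper has a lower bound, so it has been unclear whether the coupling has any statistical cost.

We show that the answer depends on the initial state, which we call the *start*. For a single start, the known-feature rates can be recovered. If starts vary and the constraint must hold from the start that occurs, unknown features change the exponent of $K$.

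Let $d$ be the rank, $A$ the number of actions, $H$ the effective horizon, $L$ the log-size of the model class and $\theta\ge0$ the Slater margin. Let $R_0\approx\sqrt{dAHLK}$ be the unconstrained rate. Our contributions are the following.

- **The minimax frontier.** Up to logarithms, the least strong regret attainable with hard violation at most $B$ is
$$
R_0+\frac{ALK^2}{B(B+\theta K)}\quad\text{if }B\gg R_0,
\qquad
\min\Big\{K,\ \frac{R_0}{\theta}+\frac{LK}{\theta B}\Big\}\quad\text{if }B\ll R_0 .
$$
Theorem 5.2 gives the precise ranges. The second formula also holds for the signed regret used in [1].
- **The cost of unknown features.** Both terms containing $B$ disappear if the features are known or the start is fixed (Proposition 4.2). With unknown features, $\theta=0$ gives the simultaneous rate $(AL)^{1/3}K^{2/3}$. Bounded violation forces linear regret even when a safe policy is given.
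- **Matching algorithms.** They handle adaptively chosen starts and use no auxiliary probes or action gap. For i.i.d. starts, the first regime needs only maximum-likelihood estimation (MLE) and planning.

**Table 1.** Dependence on $K$ for executed policies, ignoring logarithms. The last three rows have matching lower bounds.

| Method | Known features | Starts | Requires | Regret | Hard violation |
|---|---|---|---|---|---|
| [3] | Yes | Fixed | Feasibility | $\sqrt K$ | $\sqrt K$ |
| [4] | Yes | Fixed | Safe policy | $\sqrt K$ | $0$ |
| Proposition 4.2 | Yes | Arbitrary | Feasibility | $\sqrt K$ | $\sqrt K$ |
| Proposition 4.2 | Yes | Arbitrary | Safe policy | $\sqrt K$ | $0$ |
| [1] | No | Fixed or averaged | Margin, action gap | $K^{7/8}$ | $K^{7/8}$ |
| Theorem 3.2 | **No** | Arbitrary | Margin | $\sqrt K$ | $\sqrt K$ |
| Theorem 3.2 | **No** | Arbitrary | Feasibility | $K^{2/3}$ | $K^{2/3}$ |
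| Theorem 4.1 | **No** | Arbitrary | Safe policy | $K/B$ | $B\le\sqrt K$ |

**Remark on the initial state.** The utility certificate of [1] subtracts a bonus value and a scalar correction. The correction accounts for the first transition on average over the initial distribution. An averaged constraint allows a controller to be unsafe from some starts if it is cautious from others. This is inadequate when each start is a different patient, customer or robot configuration. Our results measure the cost of removing this averaging.

### 1.1 Related Work

**Provably constrained RL.** Metrics that forbid cancellation between episodes were studied for tabular CMDPs in [6] and for linear CMDPs in [7, 3]. Mixing with a safe baseline is a standard route to zero violation [20, 4]. Tabular lower bounds of order $\sqrt K/\theta$ appear in [21] and the work cited there. For low-rank CMDPs, [2] gives a model-free $\widetilde O(K^{3/4})$ bound on regret and soft violation, with uncharged auxiliary trajectories. Gan and Mandal [12] study planning under constraints conditioned on intermediate states.

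Per-start constraints are the multi-step form of stage-wise constraints in contextual bandits. Pacchiano et al. [8] enforce these with regret depending on the eluder dimension. Hu et al. [9] avoid that dimension using a safe baseline, and Pandit et al. [10] give cancellation-free guarantees under a per-context margin. Long-term constraints without a margin are treated in [11]. To our knowledge, the frontier above is new even in the one-step case.

**Representation learning for unconstrained MDPs.** MLE-based learning and the one-step-back argument come from [13, 14]. Huang and Cheng [5] obtain the near-optimal PAC rate for a fixed start. Our bonus is close in spirit to theirs, which also uses fitted historical next-state laws and is capped over a trajectory. Its ratio form and potential argument follow the coverability literature [15, 16]. For the first action, we use the counterfactual counts of Xu and Zeevi [17], together with online prediction as in [18]. Our hidden-start families resemble constructions in [19], and Appendix E adapts the waiting construction of [5].

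## 2 Background

A discounted CMDP has a state space $\mathcal S$, a set of $A\ge2$ actions, an unknown kernel $P^\star$, a discount $\gamma\in(0,1)$ and a threshold $b\in[0,1]$. The reward $r$ and utility $g$ are known and nonnegative. Policies may be randomized and history dependent, so they are closed under mixtures. With $z_h=(s_h,a_h)$, define
$$
V_c^\pi(x)=\mathbb E^{\pi}\Big[\sum_{h\ge1}\gamma^{h-1}c(z_h)\,\Big|\,s_1=x\Big]\quad(c\in\{r,g\}),
\qquad
V^\star(x)=\max\{V_r^\pi(x):V_g^\pi(x)\ge b\}.
$$

**Interaction and metrics.** There are $K\ge3$ episodes. In episode $k$, an adversary who knows $P^\star$ and the past picks a start $x_k$ from a set $\mathcal X\subseteq\mathcal S$. The learner sees $x_k$, executes a policy $\pi_k$, and observes the first $H=\lceil \ln K/(1-\gamma)\rceil$ transitions. The *strong regret* and *hard violation* are
$$
\mathrm{Regret}_+=\mathbb E\sum_{k=1}^K[V^\star(x_k)-V_r^{\pi_k}(x_k)]_+,
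\qquad
\mathrm{Violation}=\mathbb E\sum_{k=1}^K[b-V_g^{\pi_k}(x_k)]_+ .
$$
The *signed regret* omits the positive part. It lets reward gained by violating the constraint offset reward lost elsewhere.

**Assumption 2.1 (Margin).** There are $\theta\ge0$ and a policy $\bar\pi$ such that $V_g^{\bar\pi}(x)\ge b+\theta$ for all $x\in\mathcal X$.

The case $\theta=0$ asks only for feasibility.

**Assumption 2.2 (Low rank and realizability).** The learner has a finite class $\mathcal M\ni P^\star$ with $\ln|\mathcal M|\le L$. Every $P\in\mathcal M$ has a density $P(s\mid z)=\langle\phi(z),\mu(s)\rangle$ in dimension $d$. Here $\|\phi(z)\|_2\le1$, and $\|\int\mu f\|_2\le\sqrt d$ for all $f:\mathcal S\to[0,1]$. Under every $P\in\mathcal M$, all reward and utility values lie in $[0,1]$.

**Oracles and notation.** As in [1], we assume exact MLE and exact planning in a known model. Maxima are assumed to be attained and measurably selected. Put
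$$
\ell=L+\ln(2K),\qquad R_0=\sqrt{dAH\ell K}.
$$
We assume throughout that $R_0\le K$, which is the nontrivial range. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $\widetilde\Theta$ also hides powers of $\ln K$. We read $\min\{1,y/0\}$ as $1$. Once the start is fixed, $p^\pi$ denotes the law of the first action of $\pi$.

## 3 Large Violation Budgets via Inflated Optimism

After the first transition, every state is drawn from a $d$-dimensional family of distributions. Low rank places no such restriction on the start. We therefore treat the first transition separately.

### 3.1 The Algorithm

Let $\widehat P_k$ be the MLE on all stored transitions. Let $Q_k$ be the Bayesian forecast for the first transition:
$$
Q_k=\sum_{P\in\mathcal M}w_k(P)P,\qquad w_k(P)\propto\prod_{i<k}P(s_{i,2}\mid z_{i,1}).
$$
The *working model* starts at $x_k$, uses $Q_k$ for its first transition and uses $\widehat P_k$ afterwards. Write $\widehat{\mathbb E}^\pi$ and $\widehat V_c^\pi$ for its expectations and values.

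Let $\pi_{i,h}(a\mid s)$ be the probability that $\pi_i$ would have chosen $a$ at step $h$, given its realized history through $z_{i,h-1}$, had the next state been $s$. Define the fitted count
$$
\widehat N_k(s,a)=\sum_{i<k}\sum_{h=2}^H\widehat P_k(s\mid z_{i,h-1})\,\pi_{i,h}(a\mid s).
$$
Along a trajectory, let $\widehat p_h$ be the working-model density of $s_h$ given $z_{h-1}$. With $\lambda=R_0/(dA)$, set
$$
\widehat b_h=\min\Big\{1,\frac{\lambda\widehat p_h}{\widehat N_k(z_h)}\Big\},
\qquad
W_k(\pi)=2\,\widehat{\mathbb E}^\pi\min\Big\{1,\sum_{h=2}^H\widehat b_h\Big\}+\frac{5H\ell}{\lambda}+\frac1K .
$$
The learner can compute $W_k$. It does not know the first-step error
$$
e_k(a)=\mathrm{TV}\big(Q_k(\cdot\mid x_k,a),P^\star(\cdot\mid x_k,a)\big).
$$

**Lemma 3.1 (Certificate up to the first transition).** With probability at least $1-1/K$, for every $k$, every choice of $x_k$, every $\pi$ and $c\in\{r,g\}$,
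$$
|\widehat V_c^\pi-V_c^\pi(x_k)|\le W_k(\pi)+\langle p^\pi,e_k\rangle .
$$

We can control $e_k$ only in mean square across episodes, so optimism will fail at some starts. A small failure of reward optimism loses little reward. A small failure of utility optimism can exclude the optimal policy and lose all of it. The algorithm therefore relaxes the threshold by $v$ and inflates the utility bonus alone.

> **Algorithm 1.** Input $v$. Set $\kappa_r=\sqrt{K\ell/A}$ and $\kappa_g=Kv/A$. In episode $k$:
>
> 1. Observe $x_k$, form the working model and $W_k$, and set $n_1=0\in\mathbb R^A$.
> 2. For $t=1,\dots,K$:
>    - For $c\in\{r,g\}$, put $u_t^c(a)=\min\{1,\kappa_c/n_t(a)\}$ and $\overline V_{c,t}(\pi)=\widehat V_c^\pi+W_k(\pi)+\langle p^\pi,u_t^c\rangle$.
>    - Let $\pi_{k,t}$ maximize $\overline V_{r,t}$ subject to $\overline V_{g,t}\ge b-v$. If this is infeasible, let it maximize $\overline V_{g,t}$.
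>    - Set $n_{t+1}=n_t+p^{\pi_{k,t}}$.
> 3. Draw $t$ uniformly from $[K]$, execute $\pi_k=\pi_{k,t}$, and store the trajectory.

Step 2 uses no samples. Each of its problems is a known CMDP whose state is augmented by the step index, the previous pair and the running bonus.

**Replay variant.** If the starts are i.i.d. from an unknown law $d_1$, the forecaster is unnecessary. Take $Q_k=\widehat P_k$. For every start $x$, define $\pi_k(x)$ recursively as the solution of the planning problem in Step 2 with the count vector
$$
n_k(x,\cdot)=\sum_{i<k}p^{\pi_i(x)} .
$$
Execute $\pi_k(x_k)$. Computing it takes $k$ planning calls in the stored models.

### 3.2 Guarantees

**Theorem 3.2.** Under Assumptions 2.1 and 2.2, for every $v\in[\sqrt{A\ell/K},1]$, Algorithm 1 satisfies
$$
\mathrm{Regret}_+\lesssim R_0\ln K+\frac{A\ell}{v(v+\theta)},
\qquad
\mathrm{Violation}\lesssim (R_0+Kv)\ln K .
$$
For i.i.d. starts, the replay variant satisfies the same bounds.

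The proof is in Appendix C. Neither version takes $\theta$ or $\bar\pi$ as input. The choice $v=R_0/K$ gives $\widetilde O(\sqrt K)$ for both metrics under any fixed positive margin. The choice $b=0$, $v=1$ gives $\widetilde O(R_0)$ unconstrained regret.

## 4 Small Violation Budgets via Forecast Certificates

To push the violation below $R_0$, we now assume that the learner knows $\bar\pi$ and $\theta>0$.

### 4.1 Mixing with the Baseline

We replace the unknown term in Lemma 3.1 by a tolerance $\epsilon$. The resulting certificate can be wrong, but the cost of each error is bounded by the forecaster's squared error.

> **Algorithm 2.** Input a budget $B\ge2$. Set $v=R_0/K$ and $\epsilon=\ell/(2B)$. In episode $k$:
>
> 1. Run Steps 1 and 2 of Algorithm 1 on the stored data. Let $\widetilde\pi_k$ be the uniform mixture of the policies $\pi_{k,t}$.
> 2. Put $\delta_k=[b-\widehat V_g^{\widetilde\pi_k}+W_k(\widetilde\pi_k)+\epsilon]_+$ and $\rho_k=\theta/(\theta+\delta_k)$.
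> 3. Execute the mixture $\pi_k=\rho_k\widetilde\pi_k+(1-\rho_k)\bar\pi$. If the mixture selects some $\pi_{k,t}$, store that policy and its trajectory. Otherwise store nothing.

### 4.2 Guarantees

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, Algorithm 2 satisfies
$$
\mathrm{Violation}\le B,\qquad
\mathrm{Regret}_+\lesssim\frac1\theta\Big(R_0\ln K+\frac{\ell K}{B}\Big).
$$

The last regret term in each of Theorems 3.2 and 4.1 comes from not knowing $e_k$. Both terms vanish when $e_k$ has a summable pointwise bound.

**Proposition 4.2 (Known features or a fixed start).** Suppose in addition that all models in $\mathcal M$ share the same $\phi$, or that $|\mathcal X|=1$.

- For every $\theta\ge0$, some algorithm has $\mathrm{Regret}_++\mathrm{Violation}\lesssim R_0\ln K$.
- Given $\bar\pi$ and $\theta>0$, some algorithm has $\mathrm{Regret}_+\lesssim R_0\ln K/\theta$ and, with probability at least $1-1/K$, executes only feasible policies.

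## 5 Lower Bounds via Hidden Starts

### 5.1 The Obstruction

Suppose a rewarding action misses the threshold by $\Delta$ at most starts, but is exactly feasible on a hidden fraction $q$ of them. Each candidate feature map proposes a different hidden set. Locating the right one requires $Kq\Delta^2\gtrsim1$. Until then, the learner either takes the action and accumulates violation $K\Delta$, or avoids it and accumulates regret $Kq$. Taking $q\approx\Delta\approx K^{-1/3}$ gives the rate $K^{2/3}$. Hiding unsafe starts among safe ones gives the second separation.

Put $J=\lfloor L/\ln(8AK)\rfloor$ and $R_1=\sqrt{dALK/(1-\gamma)}$.

**Theorem 5.1.** Let $\gamma\ge1/2$, $0\le\theta\le1/4$, $d\ge3$ and $J\ge1$. For each bound below there is a class satisfying Assumption 2.2, with a known baseline of margin $\theta$ and i.i.d. starts from a known law. Any algorithm with $\mathrm{Violation}\le B$ on all models of that class obeys the bound on some model.

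**(a)** If $\sqrt{AJK}\le B\le K/32$, then $\mathrm{Regret}_+\gtrsim AJK^2/\big(B(B+\theta K)\big)$.

**(b)** If $B\le\sqrt{JK}/640$, the signed regret is $\gtrsim\min\{K,JK/(\theta B)\}$.

**(c)** Suppose also that $6\le d\le2^{1/(1-\gamma)}$ and $L\ge8000\ln K$. The signed regret is $\gtrsim R_1$ for every $B$. It is $\gtrsim\min\{K,R_1/\theta\}$ if $B\le c_0R_1$, where $c_0>0$ is universal.

Parts (a) and (b) hold even if, before each episode, the learner may run one uncharged trajectory from a fresh start.

The last sentence covers the probes of [1], so both separations apply to return policies as well as execution policies.

### 5.2 The Minimax Frontier

For a given problem class, consider the least worst-case strong regret among algorithms that know $\bar\pi$ and $\theta$ and always have $\mathrm{Violation}\le B$. Let $\mathfrak R(B)$ be its supremum over classes with parameters $(d,A,\gamma,L,\theta)$.

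**Theorem 5.2.** Let $\gamma\ge1/2$, $0\le\theta\le1/4$, $6\le d\le2^{1/(1-\gamma)}$ and $L\ge8000\ln K$. There are universal constants $c,C>0$ such that
$$
\mathfrak R(B)=
\begin{cases}
\widetilde\Theta\Big(R_0+\dfrac{ALK^2}{B(B+\theta K)}\Big), & CR_0\ln K\le B\le K/32,\\[3mm]
\widetilde\Theta\Big(\min\Big\{K,\ \dfrac{R_0}{\theta}+\dfrac{LK}{\theta B}\Big\}\Big), & 2\le B\le cR_0/\sqrt{\ln K}.
\end{cases}
$$
The same formulas hold if starts are required to be i.i.d. The second also holds for signed regret.

**Corollary 5.3.** In the setting of Theorem 5.2:

- The minimax value of $\max\{\mathrm{Regret}_+,\mathrm{Violation}\}$ is
$$
\widetilde\Theta\Big(R_0+\min\big\{(AL)^{1/3}K^{2/3},\ \sqrt{ALK/\theta}\big\}\Big).
$$
- Fix $d,A,\gamma$, $\theta>0$ and $\beta\in(0,1/2)$, and let $L$ be polylogarithmic in $K$. Then violation $K^\beta$ costs regret $\widetilde\Theta(K^{1-\beta})$.

## 6 Conclusion

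We have determined the regret–violation frontier of low-rank CMDPs with per-start constraints. The coupling between representation learning and safety described in [1] has a polynomial statistical cost. That cost arises only when unknown features, a constraint and varying starts occur together, and it is confined to the first transition.

**Limitations.** The main bounds are in expectation and assume finite realizability and exact planning. Our policies use memory, whereas those of [1] are stationary. Algorithms 1 and 2 need an online forecaster, and the one we give enumerates $\mathcal M$. The $K^{2/3}$ lower bound concerns strong regret only. Theorem 5.2 leaves open a logarithmic window of budgets around $R_0$.

## Appendix Roadmap

Appendix A collects scalar inequalities and estimation bounds. Appendix B proves the certificate and sums its widths. Appendix C proves the upper bounds. Appendix D proves Theorem 5.1(a) and (b), and Appendix E proves part (c). Appendix F combines these results.

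## A Notation and Auxiliary Lemmas

Write $\psi(p,N)=\min\{1,\lambda p/N\}$. The assumption $R_0\le K$ gives $\lambda\ge H$ and $\kappa_g\ge\kappa_r\ge1$. Also $\lambda dA=KH\ell/\lambda=R_0$. An integral over pairs means $\sum_a\int ds$.

**Lemma A.1.**

(i) For $f\in[0,1]$, $u>0$ and $n\ge0$, we have $f\le\min\{1,u/n\}+nf^2/(4u)$.

(ii) If $y_1,\dots,y_K\in[0,u]$ and $Y_k=\sum_{i<k}y_i$, then $\sum_ky_k\min\{1,u/Y_k\}\le3u\ln(1+K)$.

(iii) For nonnegative $p,\widehat p,N,\widehat N$,
$$
p\,\psi(\widehat p,\widehat N)\le8p\,\psi(p,N)+[\widehat p-p]_++\frac4\lambda\Big(\sqrt N-\sqrt{\widehat N}\Big)^2 .
$$

*Proof.* Part (i) is immediate when $n\le u$, and is the AM–GM inequality otherwise.

For (ii), assume $u>0$. Since $u+Y_{k+1}\le3\max\{u,Y_k\}$, the sum is at most $3u\sum_ky_k/(u+Y_{k+1})\le3u\ln(1+Y_{K+1}/u)$.

For (iii), consider four cases in order.

- If $\widehat p>2p$, the left side is at most $p\le[\widehat p-p]_+$.
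- If $N\le\lambda p$, then $\psi(p,N)=1$.
- If $\widehat N\ge N/4$, then $\psi(\widehat p,\widehat N)\le8\lambda p/N=8\psi(p,N)$.
- Otherwise $p<N/\lambda\le4(\sqrt N-\sqrt{\widehat N})^2/\lambda$. ∎

**Lemma A.2.** There is a function $\nu$ with $\int\nu\,ds\le2d$ and $P^\star(s\mid z)\le\nu(s)$ for all $s,z$.

*Proof.* We use a barycentric spanner [22]. Among bases of the span of the true features that consist of feature vectors, choose one, $\{\phi^\star(z_j)\}$, whose absolute determinant is at least half the supremum. By Cramer's rule, every $\phi^\star(z)$ has coefficients in $[-2,2]$ in this basis. Take $\nu=2\sum_jP^\star(\cdot\mid z_j)$. ∎

Let $f_k(z)=\mathrm{TV}(\widehat P_k(\cdot\mid z),P^\star(\cdot\mid z))$. Define $N_k^\star$ like $\widehat N_k$, with $P^\star$ in place of $\widehat P_k$.

**Lemma A.3 (Estimation).** With probability at least $1-1/K$, for all $k\le K$,
$$
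\sum_{i<k}\sum_{h\le H}f_k(z_{i,h})^2\le2\ell,\quad
\int N_k^\star f_k^2\le8\ell,\quad
\int\Big(\sqrt{\widehat N_k}-\sqrt{N_k^\star}\Big)^2\le2\ell,\quad
\int\widehat N_kf_k^2\le20\ell. \tag{1}
$$
For the replay variant, the event can be taken to include
$$
\mathbb E_{x\sim d_1}\sum_an_k(x,a)f_k(x,a)^2\le8\ell. \tag{2}
$$
The Bayesian forecaster satisfies
$$
\mathbb E\sum_k\langle p^{\pi_k},e_k^2\rangle\le\ell. \tag{3}
$$

*Proof.* Let $D_P(z)=1-\int\sqrt{P(s\mid z)P^\star(s\mid z)}\,ds\in[0,1]$. The squared total variation distance is at most $2D_P(z)$.

List the observed transitions $(z_j,s_j')$ in order. Let $m_j$ be the conditional mean of $D_P(z_j)$ given everything up to the previous pair of the same episode. For a first step, condition instead on everything before the start is chosen. For each $P\in\mathcal M$, both
$$
\prod_je^{D_P(z_j)}\sqrt{P(s_j'\mid z_j)/P^\star(s_j'\mid z_j)}
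\qquad\text{and}\qquad
\prod_je^{m_j/2-D_P(z_j)}
$$
are nonnegative supermartingales. The first uses $1-y\le e^{-y}$. The second also uses $e^{-y}\le1-y/2$ on $[0,1]$. By Ville's inequality and a union bound, all of them stay below $e^\ell$ with probability at least $1-1/K$.

The MLE has likelihood at least that of $P^\star$. So for $P=\widehat P_k$ we get $\sum_jD_P(z_j)\le\ell$, and then $\sum_jm_j\le4\ell$. The first of these gives the first bound in (1). In the second, the terms with $h\ge2$ give the second bound in (1), and those with $h=1$ give (2).

The reverse triangle inequality in $\ell_2$ gives
$$
\Big(\sqrt{\widehat N_k}-\sqrt{N^\star_k}\Big)^2(s,a)\le\sum_{i<k}\sum_{h=2}^H\pi_{i,h}(a\mid s)\Big(\sqrt{\widehat P_k(s\mid z_{i,h-1})}-\sqrt{P^\star(s\mid z_{i,h-1})}\Big)^2 .
$$
Integrating gives the third bound. The fourth follows from $\widehat N_k\le2N_k^\star+2(\sqrt{\widehat N_k}-\sqrt{N_k^\star})^2$ and $f_k\le1$.

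Finally, $\prod_kQ_k(s_{k,2}\mid z_{k,1})\ge|\mathcal M|^{-1}\prod_kP^\star(s_{k,2}\mid z_{k,1})$. Taking logarithms and expectations bounds the expected sum of the forecaster's KL errors by $L$. Pinsker's inequality gives (3). ∎

Let $\mathcal E_k$ be the event that (1), and (2) where relevant, hold at index $k$. It is determined before $x_k$ is chosen. We write $\sum'_k$ for a sum over episodes in which $\mathcal E_k$ holds. The other episodes contribute at most $1$ in expectation to either metric.

## B The Certificate and Its Width

This appendix applies to any first-step kernel $Q_k$. Within episode $k$, let $\varepsilon_1=e_k(a_1)$ and $\varepsilon_h=f_k(z_h)$ for $h\ge2$. Put $G=\min\{1,\sum_{h=2}^H\widehat b_h\}$.

**Proof of Lemma 3.1.** We prove the inequality on $\mathcal E_k$. Let $\tau$ be the first $h\in\{2,\dots,H\}$ with $\sum_{j=2}^h\widehat b_j\ge1$, or $H+1$ if there is none. Let $q_h\in[0,1]$ be the true continuation value of $\pi$ given the history through $z_h$, and put
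$$
M_h=\sum_{j<h}\gamma^{j-1}c(z_j)+\gamma^{h-1}q_h .
$$
Then $\widehat{\mathbb E}^\pi M_1=V_c^\pi(x_k)$. By the Bellman equation, the conditional drift of $M_{h+1}-M_h$ under the working model is at most $\varepsilon_h$ in absolute value. Replacing $q_\tau$ by the continuation value under $\widehat P_k$, which also lies in $[0,1]$, turns $\widehat{\mathbb E}^\pi M_\tau$ into $\widehat V_c^\pi$. Hence
$$
|\widehat V_c^\pi-V_c^\pi(x_k)|\le\langle p^\pi,e_k\rangle+\widehat{\mathbb E}^\pi\Big[\sum_{2\le h<\tau}f_k(z_h)+\mathbf 1\{\tau\le H\}\Big]+\gamma^H .
$$
Lemma A.1(i) gives
$$
f_k(z_h)\le\widehat b_h+\frac{\widehat N_k(z_h)f_k(z_h)^2}{4\lambda\widehat p_h}.
$$
Under the working model, $s_h$ has conditional density $\widehat p_h$, which cancels the denominator. So the last term has expectation at most $\int\widehat N_kf_k^2/(4\lambda)\le5\ell/\lambda$, whatever the start. Both $\sum_{2\le h<\tau}\widehat b_h$ and $\mathbf 1\{\tau\le H\}$ are at most $G$, and $\gamma^H\le1/K$. ∎

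**Lemma B.1 (Summable widths).** For any adaptive sequence of starts and executed policies,
$$
\mathbb E\sum\nolimits'_kW_k(\pi_k)\lesssim R_0\ln K+\mathbb E\sum\nolimits'_k\langle p^{\pi_k},e_k\rangle .
$$

*Proof.* Define the true-model counterpart of the bonus,
$$
\beta_k=\mathbb E^{\pi_k}\sum_{h=2}^H\psi\big(P^\star(s_h\mid z_{h-1}),N_k^\star(z_h)\big).
$$
On $\mathcal E_k$ we have three bounds:
$$
\begin{aligned}
\widehat{\mathbb E}^{\pi_k}G&\le\mathbb E^{\pi_k}G+\mathbb E^{\pi_k}\sum_{h\le H}\varepsilon_h,\\
\mathbb E^{\pi_k}G&\le8\beta_k+\mathbb E^{\pi_k}\sum_{h\le H}\varepsilon_h+8H\ell/\lambda,\\
\mathbb E^{\pi_k}\sum_{h\le H}\varepsilon_h&\le\langle p^{\pi_k},e_k\rangle+\beta_k+2H\ell/\lambda .
\end{aligned}
$$
The first follows by coupling the two processes step by step, since $G\in[0,1]$. For the second, integrate Lemma A.1(iii) against the action probabilities at each step $h$, using $\int[\widehat p-p]_+=\varepsilon_{h-1}$ and (1). The third follows from Lemma A.1(i) and (1) by the cancellation used above, now under $P^\star$. Together they give
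$$
W_k(\pi_k)\le20\beta_k+4\langle p^{\pi_k},e_k\rangle+29H\ell/\lambda+1/K .
$$

It remains to sum $\beta_k$. Condition each of its terms on the history through $z_{h-1}$ and apply Lemma A.2:
$$
\mathbb E\sum_k\beta_k\le\mathbb E\int\sum_k(N_{k+1}^\star-N_k^\star)\,\psi(\nu,N_k^\star).
$$
The increments at $(s,a)$ are at most $H\nu(s)\le\lambda\nu(s)$. Lemma A.1(ii) bounds the right side by $6\lambda dA\ln(1+K)=6R_0\ln(1+K)$. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 3.2

**One episode.** Assume $\mathcal E_k$ and omit the argument $x_k$. Let $n$, $u^c$ and $\overline V_c$ be the quantities used to compute the executed policy. Put
$$
\xi_k^c=\frac1{4\kappa_c}\sum_an(a)e_k(a)^2,\qquad
o_k^c=2W_k(\pi_k)+\langle p^{\pi_k},e_k+u^c\rangle .
$$
By Lemma A.1(i), every action distribution $p$ satisfies
$$
\langle p,e_k\rangle\le\langle p,u^c\rangle+\xi_k^c. \tag{4}
$$
Lemma 3.1 therefore gives
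$$
\overline V_c(\pi)\ge V_c^\pi-\xi_k^c\quad\text{for all }\pi,
\qquad
\overline V_c(\pi_k)\le V_c^{\pi_k}+o_k^c .
$$
A feasible policy exists, so $\overline V_g(\pi_k)\ge b-\max\{v,\xi_k^g\}$ in both branches of the planning step. Hence
$$
[b-V_g^{\pi_k}]_+\le v+\xi_k^g+o_k^g. \tag{5}
$$

Let $\alpha=\xi_k^g/(v+\theta)$. If $\alpha\le1$, mix an optimal feasible policy with $\bar\pi$, giving weight $\alpha$ to $\bar\pi$. The mixture has true reward at least $V^\star-\alpha$. Its optimistic utility is at least
$$
b+\alpha\theta-\xi_k^g=b-\alpha v\ge b-v .
$$
It is therefore admissible in the planning step, and
$$
[V^\star-V_r^{\pi_k}]_+\le\frac{\xi_k^g}{v+\theta}+\xi_k^r+o_k^r. \tag{6}
$$
If $\alpha>1$, then (6) holds because its left side is at most $1$.

**Summation.** We claim that for $c\in\{r,g\}$,
$$
\mathbb E\sum\nolimits'_k\xi_k^c\le\frac{2K\ell}{\kappa_c},
\qquad
\mathbb E\sum_k\langle p^{\pi_k},u^c\rangle\le3A\kappa_c\ln(1+K). \tag{7}
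$$

In Algorithm 1 we have $n\le n_{K+1}$, and $n_{K+1}/K$ is the mean of $p^{\pi_k}$ over the draw of $t$. So the first bound follows from (3). For the second, apply Lemma A.1(ii) to each action along the inner loop. This bounds the mean over $t$ by $3A\kappa_c\ln(1+K)/K$ in every episode.

In the replay variant, $x_k$ is independent of the past, so the first bound follows from (2). For the second, replace each $x_k$ by an average over $x\sim d_1$. Then apply Lemma A.1(ii) along $k$, for each fixed $x$ and each action.

By (4) and (7) with $c=r$, we have $\mathbb E\sum'_k\langle p^{\pi_k},e_k\rangle\lesssim\sqrt{A\ell K}\ln K$. Lemma B.1 now gives
$$
\mathbb E\sum\nolimits'_ko_k^r\lesssim R_0\ln K,\qquad
\mathbb E\sum\nolimits'_ko_k^g\lesssim(R_0+Kv)\ln K. \tag{8}
$$
Moreover, (7) gives $\mathbb E\sum'_k\xi_k^r\le2R_0$ and $\mathbb E\sum'_k\xi_k^g\le2A\ell/v\le2Kv$. Summing (5) and (6) completes the proof. ∎

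### C.2 Proof of Theorem 4.1

Call an episode *accepted* if its trajectory is stored. The acceptance coin is tossed before the index $t$ and the trajectory are drawn. So the accepted episodes form a run of Algorithm 1 with adaptively chosen starts. We may extend this run to length $K$, because all the summands bounded above are nonnegative.

For any $X_k$ determined before the coin, $\mathbb E[\rho_kX_k]=\mathbb E[\mathbf 1\{\text{accepted}\}X_k]$. Hence (3), (8) and Theorem 3.2 apply to $\rho_k$-weighted sums for $\widetilde\pi_k$. Here we use that $W_k$ and $p^\pi$ are linear under mixtures and that $[\cdot]_+$ is convex. Episodes in which the stored data fail (1) again cost at most $1$ in expectation.

In any other episode, write $y_k=\langle p^{\widetilde\pi_k},e_k\rangle$. Lemma 3.1 gives $b-V_g^{\widetilde\pi_k}\le\delta_k+y_k-\epsilon$. Since $(1-\rho_k)\theta=\rho_k\delta_k$,
$$
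b-V_g^{\pi_k}\le\rho_k(y_k-\epsilon)\le\frac{\rho_ky_k^2}{4\epsilon}\le\frac{\rho_k\langle p^{\widetilde\pi_k},e_k^2\rangle}{4\epsilon}. \tag{9}
$$
By (3), the violation is at most $1+\ell/(4\epsilon)=1+B/2\le B$.

For the regret, we have
$$
[V^\star-V_r^{\pi_k}]_+\le\rho_k[V^\star-V_r^{\widetilde\pi_k}]_++\frac{\rho_k\delta_k}{\theta},
\qquad
\delta_k\le[b-V_g^{\widetilde\pi_k}]_++2W_k(\widetilde\pi_k)+y_k+\epsilon .
$$
Apply Theorem 3.2 and (8) with $v=R_0/K$. The total is
$$
\lesssim R_0\ln K+\frac{A\ell}{v\theta}+\frac{R_0\ln K+K\epsilon}{\theta}.
$$
Since $A\ell/v\le R_0$ and $\theta\le1$, the theorem follows. ∎

### C.3 Proof of Proposition 4.2

Take $Q_k=\widehat P_k$. In each case we give a computable $u_k$ with $e_k\le u_k$ on $\mathcal E_k$ and $\sum_ku_k(a_{k,1})\lesssim R_0\ln K$.

*Fixed start.* Let $m_k(a)$ count the stored episodes with first action $a$. By (1), we may take $u_k(a)=\min\{1,\sqrt{2\ell/m_k(a)}\}$. Its sum is at most $A+2\sqrt{2\ell AK}$.

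*Known features.* Let $\Lambda_k=I/d+\sum_{i<k}\phi(z_{i,1})\phi(z_{i,1})^\top$. For any measurable set $F$, we have $(\widehat P_k-P^\star)(F\mid z)=\langle\phi(z),w\rangle$ for some $w$ with $\|w\|_2\le2\sqrt d$. By (1), $\|w\|_{\Lambda_k}^2\le4+2\ell$. So we may take
$$
u_k(a)=\min\big\{1,\sqrt{4+2\ell}\,\|\phi(x_k,a)\|_{\Lambda_k^{-1}}\big\}.
$$
The elliptical potential lemma [23, Lemma 11] states that
$$
\sum_k\min\{1,\|\phi(z_{k,1})\|^2_{\Lambda_k^{-1}}\}\le2\ln(\det\Lambda_{K+1}/\det\Lambda_1).
$$
The right side is at most $2d\ln(1+K)$, and Cauchy–Schwarz gives the required sum.

Now plan once per episode with $u^r=u^g=u_k$ and $v=0$. On $\mathcal E_k$, both optimistic values dominate the true values, so the optimal policy is admissible. Both shortfalls are then at most $2W_k(\pi_k)+2\langle p^{\pi_k},u_k\rangle$, and Lemma B.1 proves the first claim.

For the second claim, use this policy as $\widetilde\pi_k$ in Algorithm 2, and replace $\epsilon$ by $\langle p^{\widetilde\pi_k},u_k\rangle$. The first inequality of (9) shows feasibility on $\mathcal E_k$. The regret calculation of C.2 gives $R_0\ln K/\theta$. ∎

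## D Hidden Starts: Proof of Theorem 5.1(a) and (b)

In Appendices D and E, each signal equals $1-\gamma$ times a *level* in $[0,1]$. Every kernel is a mixture of at most $d$ fixed distributions, with the mixture weights as features. Assumption 2.2 then holds.

**Construction.** Let $b=1/2$ and $0<\Delta\le1/8$. Starts are uniform on $[J]\times[m]$, and we call $\{j\}\times[m]$ block $j$. There are three absorbing states: *safe*, *good* and *bad*.

- Action $0$ leads to safe. This action and that state have reward level $0$ and utility level $b+\theta$. The baseline takes action $0$.
- Every other action has reward level $1$ and utility level $1/2$, and leads to good or bad. These two states have reward level $1$, and utility levels $1$ and $0$ respectively.

A nonzero action is *exact* if it reaches good with probability $1/2$, and *short* if it does so with probability $1/2-\Delta/\gamma$. Its utility value is then $b$ or $b-\Delta$. The KL divergence between these two transition laws is at most $22\Delta^2$ in either direction.

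A model declares each block empty or selects one *special* start in it. All other starts are *ordinary*.

- In **family (a)**, all nonzero actions are short, except for one selected exact action at each special start. Put $A_0=A-1$.
- In **family (b)**, nonzero actions are exact at ordinary starts and short at special starts. Put $A_0=1$.

Set $m=\lceil352K\Delta^2/(JA_0)\rceil\le6K$. Then $|\mathcal M|=(1+mA_0)^J\le(8AK)^J\le e^L$. Draw the blocks independently, each empty with probability $1/2$ and otherwise uniform over its $mA_0$ choices. Expectations below include this draw.

**Lemma D.1.** Let $F_k(x)\in[0,1]$ be determined by the learner's random seed and its observations before $x_k$ is drawn. Then
$$
\mathbb E\sum_k(1-F_k(x_k))\mathbf 1\{x_k\text{ ordinary}\}\le\frac K4
\quad\Longrightarrow\quad
\mathbb E\sum_kF_k(x_k)\mathbf 1\{x_k\text{ special}\}\ge\frac K{8m}.
$$

*Proof.* Let $a_{kj}$ be the expected average of $F_k$ over block $j$, given that the block is empty. Let $a'_{kj}$ be the expectation of $F_k$ at the special start of block $j$, given that the block is nonempty. Empty blocks contribute $\frac1{2J}\sum_{k,j}(1-a_{kj})$ to the sum in the hypothesis. So the $a_{kj}$ average at least $1/2$.

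Fix the other blocks. Including probes, the expected number of trajectories that start in block $j$ is at most $2K/J$. Each of them is affected by at most one of the $mA_0$ choices for that block. By the chain rule, the KL divergence from the empty-block experiment to a nonempty one, averaged over these choices, is at most
$$
\frac{44K\Delta^2}{JmA_0}\le\frac18 .
$$
Pinsker's and Jensen's inequalities give $a'_{kj}\ge a_{kj}-1/4$. The sum in the conclusion equals $\frac1{2Jm}\sum_{k,j}a'_{kj}$, which is at least $K/(8m)$. ∎

Let $\alpha_k(x)$ be the probability of action $0$ under the policy that the learner would execute from start $x$ in episode $k$. Put
$$
\alpha^\star=\frac{\Delta}{\theta+\Delta},\qquad y_k(x)=\min\{1,\alpha_k(x)/\alpha^\star\}.
$$
Direct calculation gives two facts.

- At a start with no exact action, the violation is $\Delta(1-y_k)$. The signed regret is $\alpha_k-\alpha^\star\ge-\alpha^\star$.
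- At a start with an exact action, $V^\star=1$ and the regret is $\alpha_k\ge\alpha^\star y_k$.

**Part (a).** Take $\Delta=4B/K$ and $F_k=y_k$. The violation budget implies the hypothesis of Lemma D.1. Since $B\ge\sqrt{AJK}$, we have $m\le704K\Delta^2/(JA_0)$. The strong regret, averaged over models, is therefore at least
$$
\frac{\alpha^\star K}{8m}\ge\frac{J(A-1)}{5632\,\Delta(\theta+\Delta)}\gtrsim\frac{AJK^2}{B(B+\theta K)} .
$$

**Part (b).** Take $\Delta=\min\{1/8,J/(6000B)\}$. From $J\le K$ and $B\le\sqrt{JK}/640$ we get $352K\Delta^2/J\ge4$. Thus $4\le m\le704K\Delta^2/J$.

Suppose the signed regret is at most $\alpha^\star K/8$ on every model. The expected number of episodes with a special start is $K/(2m)\le K/8$. The two facts above then give
$$
\mathbb E\sum_ky_k(x_k)\mathbf 1\{x_k\text{ ordinary}\}\le K/4 .
$$
By Lemma D.1 with $F_k=1-y_k$, the average violation is at least $\Delta K/(8m)\ge J/(5632\Delta)>B$. This is a contradiction. So on some model the signed regret exceeds $\alpha^\star K/8\gtrsim\min\{K,JK/(\theta B)\}$. ∎

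## E The Multi-Step Term: Proof of Theorem 5.1(c)

As in [5], the agent may wait for a favorable state, but it sees at most one informative transition per episode.

**Construction.** Let $D$ be the largest power of two with $2D+2\le d$. Put
$$
U=\lfloor e^L/D\rfloor,\qquad T=U^{1/4},\qquad q=\frac{1-\gamma}{A-1},\qquad \Delta^2=\frac{10^{-4}D\ln T}{qK}.
$$
The hypotheses and $dAHL\le K$ give
$$
K\ge8000,\quad \ln T\ge\frac L8\ge1000,\quad q\ge\frac1K,\quad \frac{DAH}{\sqrt U}\le\frac1{K^2},\quad \Delta\le\frac1{100}.
$$
Moreover, $K\Delta$ is within constant factors of $R_1$.

There is one start. From it, action $0$ leads to the absorbing state safe. The other actions lead to the root of a deterministic binary tree with $D$ leaves.

On entering leaf $i$, the state is $(i,X)$, where $X$ is a fresh $U\times(A-1)$ matrix. Its entries are independent, equal to $+1$ and $-1$ with probability $q/2$ each, and otherwise $0$. At a leaf, action $0$ redraws $X$. Any other action $a$ is a *play*, which moves to the absorbing state good or bad.

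Under model $(i,u)\in[D]\times[U]$, a play reaches good with probability $1/2+\Delta X_{u,a}$ in leaf $i$, and with probability $1/2$ in the other leaves. The rank is at most $2D+2$, and there are at most $e^L$ models.

For a policy $\pi$, let $t$ be the step of its play, and define
$$
\mathrm{adv}(\pi)=\mathbb E^\pi\big[\gamma^tX_{u,a}\mathbf 1\{\text{the play is in leaf }i\}\big].
$$
Trajectories with no play contribute $0$. By symmetry, the maximum $a^\star$ of $\mathrm{adv}$ is the same for all models.

A policy can go to leaf $i$ and wait for a $+1$ in row $u$. One appears at each step with probability at least $p=(1-\gamma)/4$. Since $\gamma\ge1/2$ and $\log_2D\le1/(1-\gamma)$,
$$
a^\star\ge\gamma^{2+\log_2D}\frac{p}{1-\gamma+p}\ge\frac1{80}.
$$

**Lemma E.1.** For every algorithm and every $k\le K$, the average of $\mathbb E_{i,u}\,\mathrm{adv}(\pi_k)$ over models is at most $1/160$.

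*Proof.* Let $\mathbb E_0$ refer to the kernel with $\Delta=0$. Draw the first $H$ matrices of each episode in advance. Let $i_k$, $\chi_k\in\{-1,0,1\}^U$ and $y_k\in\{\pm1\}$ be the leaf, column and outcome of the observed play in episode $k$. If no play is observed, set $\chi_k=0$ and $i_k=y_k=1$. The likelihood ratio of model $(i,u)$ is
$$
Z_k^{i,u}=\prod_{j\le k}\big(1+2\Delta y_j\chi_j(u)\mathbf 1\{i_j=i\}\big).
$$
Let $\sigma=\sigma_{i,u}$ be the first $k$ with $Z_k^{i,u}>T$. Put $w_k^i(u)=Z_{k-1}^{i,u}\mathbf 1\{\sigma\ge k\}/U$. Then $\|w_k^i\|_2^2\le T^2/U=U^{-1/2}$.

*Choosing the column helps little.* For a fresh column $\chi$, the variables $\langle w_k^i,\chi\rangle$ and $\langle w_k^i,|\chi|\rangle$ have conditional means $0$ and $q\|w_k^i\|_1$. Both have conditional variance at most $U^{-1/2}$. The learner chooses among at most $DAH$ pairs of a leaf and a column. Bounding the chosen squared deviation by the sum over all pairs gives
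$$
\mathbb E_0\langle w_k^{i_k},\chi_k\rangle^2\le K^{-2},\qquad
\mathbb E_0\langle w_k^{i_k},|\chi_k|\rangle\le q\,\mathbb E_0\|w_k^{i_k}\|_1+K^{-1}. \tag{10}
$$

*Choosing the leaf helps little.* The process $\overline Z_k^i=U^{-1}\sum_uZ_{k\wedge\sigma}^{i,u}$ is a martingale under $\mathbb E_0$, starts at $1$, and dominates $\|w_{k+1}^i\|_1$. Its increments are $2\Delta y_k\mathbf 1\{i_k=i\}\langle w_k^i,\chi_k\rangle$. By (10),
$$
\sum_i\mathbb E_0(\overline Z_k^i-1)^2\le4\Delta^2/K\le1 .
$$
Hence $\mathbb E_0\|w_k^{i_k}\|_1\le2$, and the second bound in (10) is at most $3q$.

*The true likelihood ratio rarely reaches $T$.* The outcome of episode $k$ has KL divergence at most $4\Delta^2|\chi_k(u)|\mathbf 1\{i_k=i\}$ from the null. The chain rule gives
$$
\frac1{DU}\sum_{i,u}\mathbb E_0\big[Z^{i,u}_{K\wedge\sigma}\ln Z^{i,u}_{K\wedge\sigma}\big]
\le\frac{4\Delta^2}{D}\sum_k\mathbb E_0\langle w_k^{i_k},|\chi_k|\rangle\le0.0012\ln T .
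$$
Since $z\ln z\ge-1$, each expectation on the left is at least $\mathbb P_{i,u}(\sigma\le K)\ln T-1$. So the average of $\mathbb P_{i,u}(\sigma\le K)$ is at most $0.0022$.

*Conclusion.* Split the average advantage in episode $k$ into three parts. The event $\{\sigma<k\}$ contributes at most $0.0022$. Plays after step $H$ contribute at most $\gamma^H\le1/K$. By a change of measure, the rest equals $D^{-1}\mathbb E_0[\gamma^t\langle w_k^{i_k},\chi_k\rangle]$, which is at most $1/K$ by (10). The total is below $1/160$. ∎

Consider the signal with level $1$ at good, $0$ at bad and $1/2$ elsewhere. Its value under $\pi$ is $1/2+\Delta\,\mathrm{adv}(\pi)$.

For the first bound, use this signal as the reward, with utility level $1$ everywhere and $b=1/2$. Lemma E.1 gives average regret at least $K\Delta/160\gtrsim R_1$.

For the second, use it as the utility and set $b=1/2+\Delta a^\star$. Give the initial action $0$ and the safe state utility level $b+\theta$ and reward level $0$. All other reward levels are $1$. Then $V^\star=1$, and the regret in episode $k$ is the probability $\alpha_k$ of taking the initial action $0$. Moreover,
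$$
b-V_g^{\pi_k}=\Delta\big(a^\star-\mathrm{adv}(\pi_k)\big)-\alpha_k(\theta+\Delta a^\star).
$$
Let $R$ be the regret averaged over models. Summing and applying Lemma E.1 gives $B\ge K\Delta a^\star/2-(\theta+\Delta a^\star)R$. Choose $c_0$ so that $c_0R_1\le K\Delta/320$. Then $B\le c_0R_1$ implies
$$
R\ge\frac{K\Delta a^\star}{4(\theta+\Delta a^\star)}\gtrsim\min\{K,R_1/\theta\}. \qquad∎
$$

## F Proofs of Theorem 5.2 and Corollary 5.3

Under the hypotheses, $J\gtrsim L/\ln K$, $\ell\le2L$ and $R_0/(2\sqrt{\ln K})\le R_1\le R_0$.

**Large budgets.** Apply Theorem 3.2 with $v=B/(CK\ln K)$, which lies in $[R_0/K,1]$. For large enough $C$, the violation is at most $B$ and the regret has the stated order. Theorem 5.1(a) and (c) give the two terms of the lower bound.

**Small budgets.** For the upper bound, use the better of Algorithm 2 and always executing $\bar\pi$. When $\theta=0$, use the latter. Theorem 5.1(c) gives the lower bound $\min\{K,R_1/\theta\}$. If $B\le\sqrt{JK}/640$, part (b) gives the other term. Otherwise $JK/B\le640R_1$, so that term is already covered. Both parts bound signed regret, and all the hard instances have i.i.d. starts. This proves Theorem 5.2.

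**The simultaneous rate.** For the upper bound, take
$$
v=\min\big\{(A\ell/K)^{1/3},\ \sqrt{A\ell/(\theta K)}\big\}
$$
in Theorem 3.2. This value is admissible and satisfies $A\ell/(v(v+\theta))\le Kv$.

For the lower bound, suppose that every class admits an algorithm with both metrics at most $M$. Theorem 5.1(c) gives $M\gtrsim R_1\ge\sqrt{AJK}$. Put $B=\max\{M,\sqrt{AJK}\}$, so that $B\lesssim M$. If $B>K/32$, then $M\gtrsim K$ and we are done. Otherwise Theorem 5.1(a) gives $M^2(M+\theta K)\gtrsim AJK^2$, and hence
$$
M\gtrsim\min\big\{(AJ)^{1/3}K^{2/3},\ \sqrt{AJK/\theta}\big\}.
$$
The second statement of Corollary 5.3 is the small-budget formula with $B=K^\beta$. ∎
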